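# The Sharp Sampling Threshold of Scaled Gradient Descent for Ill-Conditioned Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaled gradient descent (ScaledGD) with spectral initialization recovers an $n\times n$ matrix of rank $r$ and condition number $\kappa$ in $O(\log(1/\epsilon))$ iterations whenever it is given $m\ge Cnr\kappa^2$ Gaussian measurements. We show that the factor $\kappa^2$ cannot be removed from this guarantee, and we find the sharp constant for large fixed rank. If $m\ge(1+\varepsilon)nr\kappa^2$, ScaledGD enters its linearly convergent phase after boundedly many steps. If $n^{1+o(1)}\le m\le(1-\varepsilon)nr\kappa^2$, there are targets on which it stalls for $(m/n)^c$ steps with probability at least $1-\varepsilon$. This holds for every fixed step size in $(0,2/3]$. For targets with one small singular value we compute the limiting probability of stalling exactly, and it is not monotone in $m$. The cause is that ScaledGD can learn a weak component with the wrong sign, after which it follows a chaotic map.

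## 1. Introduction

### 1.1 Problem setup

Let $X_\star\in\mathbb R^{n\times n}$ have rank $r$, singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and condition number $\kappa=\sigma_1/\sigma_r$. We observe $y=\mathcal A(X_\star)$, where
$$[\mathcal A(X)]_i=m^{-1/2}\langle A_i,X\rangle,\qquad i=1,\dots,m,$$
and the $A_i$ are independent standard Gaussian matrices.

ScaledGD [2] minimizes $\frac12\|y-\mathcal A(LR^\top)\|^2$ over $L,R\in\mathbb R^{n\times r}$. Its preconditioner is designed to make the iteration count independent of $\kappa$. Li and Huang [1] prove that it achieves this for all $m\ge Cnr\kappa^2$, and they list the removal of $\kappa$ from this condition as their first open problem.

With fewer measurements, the spectral initialization misses the weak components of $X_\star$. This alone does not imply failure, since the iteration might find them later. We therefore ask:

*Is the factor $\kappa^2$ an artifact of local analysis, or does ScaledGD itself lose its fast rate without it?*

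### 1.2 Related work

Tong, Ma and Chi [2] analyzed ScaledGD with $O(nr^2\kappa^2)$ measurements. Stöger and Zhu [3] introduced virtual sequences to reach $O(nr\kappa^2)$ for gradient descent on positive semidefinite targets. Their technique has been adapted to Riemannian methods [4, 5] and to ScaledGD [1]. Convex relaxation and singular value projection need only $O(nr)$ measurements [6, 7], so any obstruction must come from the algorithm. Cai, Lu and You [8] give a lower bound for ordinary spectral initialization in matrix completion.

Other initializations of ScaledGD are studied for fully observed matrices in [9, 10], and with damping for positive semidefinite sensing in [11]. We know of no earlier lower bound on the iteration count of spectrally initialized ScaledGD under Gaussian measurements.

Our proof borrows several ideas.

- The threshold is located at the Baik–Ben Arous–Péché transition [13, 14]. Overlaps below that transition were studied for covariance matrices in [15].
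- We control small overlaps by a virtual sequence, following [3, 12], together with Gaussian conditioning [16].
- On the signal space, ScaledGD is a relaxed Newton iteration for the matrix square root; see [17]. On the negative axis this is a Boole map, which preserves the Cauchy law [18].
- Our escape estimate adapts the distortion method for expanding maps with holes [19].

### 1.3 Our contributions

We prove matching upper and lower bounds for the algorithm of [1, 2], without modifying it.

| Result | Measurements | Behavior of ScaledGD |
|---|---|---|
| [2] | $m\ge Cnr^2\kappa^2$ | fast |
| [1] | $m\ge Cnr\kappa^2$ | fast |
| Theorem 3.1 | $m\ge(1+\varepsilon)nr\kappa^2$ | fast |
| Theorem 3.2 | $n^{1+o(1)}\le m\le(1-\varepsilon)nr\kappa^2$ | at least $(m/n)^c$ steps on some targets |

Theorem 3.3 adds an exact formula for the stalling probability, valid already in rank two.

### 1.4 Notations

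We write $\|\cdot\|$ for the operator norm, and for a tuple, the largest norm of its components. Limits are taken as $n\to\infty$ with $r$ and the step size $\mu$ fixed. Constants $C$ and $O(\cdot)$ may depend on fixed parameters, but the exponents $c,C_0,C_1$ are absolute.

Put $\lambda=1-\mu$ and $P^\sharp=P(P^\top P)^{-1}$. Transposes and inner products are never conjugated, so rational formulas extend holomorphically.

A sequence $g$ is *large* if $\log g/\sqrt{\log n}\to\infty$. Every positive power of $n$ is large, and so are some sequences $n^{o(1)}$.

### 1.5 Organization

Section 2 recalls the algorithm and Section 3 states the results. Section 4 proves them from lemmas whose proofs are in Appendix A. Section 5 discusses their scope, and Appendix B lists the quoted facts.

## 2. Scaled Gradient Descent

**Algorithm 1.** Fix $\mu\in(0,2/3]$. Let $X_0=L_0R_0^\top$ be the best rank-$r$ approximation of $Y=\mathcal A^*(y)$. With $X_t=L_tR_t^\top$ and $M_t=\mathcal A^*\mathcal A(X_\star-X_t)$, set
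$$L_{t+1}=L_t+\mu M_tR_t^\sharp,\qquad R_{t+1}=R_t+\mu M_t^\top L_t^\sharp .$$

The matrix $X_{t+1}$ does not depend on how $X_t$ is factored. Define
$$T_\star=\inf\{t:\|X_t-X_\star\|_F\le\sigma_r/20\}.$$
If $m/n\to\infty$, Lemmas B.1 and B.2 show that, with probability tending to one,
$$\|X_t-X_\star\|_F\le0.15\,(1-0.6\mu)^{t-T_\star}\sigma_r\qquad(t\ge T_\star).$$
Thus $T_\star$ determines the iteration complexity. We say that ScaledGD *stalls for $T$ steps* if its iterates are defined and $\|X_t-X_\star\|\ge\sigma_r/2$ for all $t\le T$.

## 3. Main results

Define
$$m_\star=n\|X_\star\|_F^2/\sigma_r^2\ \le\ nr\kappa^2 .$$

**Theorem 3.1.** Fix $\varepsilon>0$ and $r\ge2$. Consider any rank-$r$ targets with $\kappa\to\infty$, and let $m\ge(1+\varepsilon)m_\star$. Then $\mathbb P(T_\star\le T_n)\to1$ for every sequence $T_n\to\infty$.

**Theorem 3.2.** There is an absolute constant $c>0$ with the following property. For each $\mu\in(0,2/3]$ and $\varepsilon\in(0,1)$ there is $r_0$ such that, whenever $r\ge r_0$ is fixed, $m/n$ is large, and
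$$m\le(1-\varepsilon)\,nr\kappa^2,$$
there are rank-$r$ targets of condition number at most $\kappa$ with
$$\liminf_{n\to\infty}\ \mathbb P\big(\text{ScaledGD stalls for }(m/n)^c\text{ steps}\big)\ge1-\varepsilon .$$

For $0<\alpha<1$, put
$$\gamma(\alpha)=\prod_{t\ge0}\frac{|2\lambda^{2t+1}-\mu\sqrt\alpha|}{2\lambda^{2t+1}+\mu\sqrt\alpha},\qquad \Gamma(\alpha)=\frac{1-\sqrt\alpha}{1+\sqrt\alpha}\,\gamma(\alpha).$$
The product converges. It vanishes only when one of its factors does.

**Theorem 3.3.** Fix $r\ge2$. Suppose that $g=\sigma_{r-1}/\sigma_r$ is large and $m/m_\star\to\alpha\in(0,1)$. Put $p=\frac2\pi\arctan\Gamma(\alpha)$. Then
$$\mathbb P(\text{ScaledGD stalls for }g^c\text{ steps})\to p,\qquad \mathbb P(T_\star\le\log n)\to1-p .$$

**Remark 3.4.** The lower bound includes the compressive regime. For example, take $\kappa=n^{0.1}$ and $m\approx\frac12rn^{1.2}\ll n^2$. The number of iterations is then at least a fixed power of $\kappa$. Hence $\kappa^2$ cannot be replaced by any $o(\kappa^2)$ in [1, Theorem 3.1].

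**Remark 3.5.** For $\mu=1/2$, the step size in the experiments of [1], the formula gives $p=0$ at $\alpha=1/64$ and $p\approx0.024$ at $\alpha=1/16$. More measurements can therefore make the algorithm less reliable on the same target.

## 4. Proof of the main results

### 4.1 The main idea of the proof

Consider one weak component $uv^\top$. Let $a,b$ be the coefficients of the two factors along $u,v$, and let $\epsilon_t$ be the norm of their remaining parts. To leading order,
$$a'=\lambda a+\frac{\mu b}{b^2+\epsilon_t^2},\qquad b'=\lambda b+\frac{\mu a}{a^2+\epsilon_t^2},\qquad \epsilon_{t+1}=\lambda\epsilon_t .$$
Below the threshold, $a$ and $b$ start at size $n^{-1/2}$. The recursion favors $a+b$ over $a-b$, but its total preference is only the constant factor $1/\gamma$. So $ab$ can still be negative when the overlaps become macroscopic. The iteration then follows $\xi\mapsto\lambda\xi-\mu/\xi$, where $ab=-\xi^2$, and cannot approach $ab=1$. With many weak components, some wrong sign is very likely.

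Two points need care. First, the measurement noise may be much larger than $n^{-1/2}$, so we must show that it barely affects the overlaps. Second, the chaotic map amplifies errors exponentially, so we cannot track a noiseless orbit for polynomial time. Instead we bound the density of the noisy orbit.

By scaling and orthogonal invariance, assume $\sigma_r=1$ and
$$X_\star=\operatorname{diag}(\Sigma,S),\qquad S=U\Theta V^\top .$$
Here $\Sigma$ holds the $k\ge1$ largest singular values and $\Theta$ holds the other $q=r-k\ge1$. Put
$$g=\sigma_k,\qquad X^s=\operatorname{diag}(\Sigma,0),\qquad f=\|X_\star\|_F,\qquad \tau=\sqrt{m_\star/m}.$$
We identify $S$ with $\operatorname{diag}(0,S)$. Throughout, $\tau$ and $\|S\|$ are bounded and $g\to\infty$. In particular $\sqrt{n/m}=\tau/f\le C/g$.

Below the threshold we use the scales
$$\ell=\sqrt{\frac{\log n}{2\log(1/\lambda)}},\quad \epsilon_t^2=2\tau\lambda^{2t},\quad x_t=\frac\mu{\lambda\epsilon_t^2},\quad \hat s_t=n^{-1/2}\prod_{i<t}(1+x_i),\quad s_t=\epsilon_t\hat s_t .$$

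**Hypothesis (H).** The sequence $g$ is large, $m/m_\star\to\alpha\in(0,1)$, and $\Theta=I+\Delta/\ell$ for a fixed diagonal $\Delta$ with $\Delta_1\ge\dots\ge\Delta_q=0$. Moreover, either $q=1$ or $\min_t|\log\hat s_t|\to\infty$.

Under (H) we have $e^{O(\ell)}=g^{o(1)}$.

**Proposition 4.1.** Assume (H). Let $G_1,G_2$ be independent standard Gaussian $q\times q$ matrices and $\Gamma=\Gamma(\alpha)$. Let $p$ be the probability that
$$e^\Delta(G_1+\Gamma G_2)(G_1-\Gamma G_2)^\top e^\Delta\tag{1}$$
has a negative real eigenvalue. Then both limits in Theorem 3.3 hold with this $p$.

### 4.2 A reduced iteration

We use coordinates $W=(H_0,H_1,H_2,P,Q)$, where $P$ and $Q$ have $q$ columns:
$$X=\begin{pmatrix}K&H_2^\top\\H_1&H_1K^{-1}H_2^\top+PQ^\top\end{pmatrix},\qquad K=\Sigma+H_0 .$$
The product $PQ^\top$ may be refactored at any time. With $H=X-X^s$, the residual matrix is
$$M=S-H+E(H),\qquad E(H)=(\mathcal A^*\mathcal A-\mathcal I)(S-H).$$
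By Lemma B.1, with probability tending to one,
$$\|E(H)\|\le C(1+\|H\|)/g\qquad\text{whenever }\operatorname{rank}H\le2r.\tag{2}$$
Let $\mathcal R(\Lambda)$ be the set of complex $W$ for which $W$, $(P^\top P)^{-1}$ and $(Q^\top Q)^{-1}$ have norm at most $\Lambda$.

**Lemma 4.2.** Let $E$ be any affine map satisfying (2), and let $2\le\Lambda\le g^{1/(3C_0)}$. On $\mathcal R(\Lambda)$, one step with $M=S-H+E(H)$ is a holomorphic map $\Psi$. It differs by $O(\Lambda^{C_0}/g)$, in value and in derivative, from the map
$$\begin{aligned}
P'&=\lambda P+\mu SQ^\sharp,& H_1'&=\lambda H_1-\mu P'P^{\sharp\top}H_1,\\
Q'&=\lambda Q+\mu S^\top P^\sharp,& H_2'&=\lambda H_2-\mu Q'Q^{\sharp\top}H_2,\\
&&H_0'&=(1-2\mu)H_0+\mu^2H_2^\top Q^\sharp P^{\sharp\top}H_1 .
\end{aligned}\tag{3}$$

**Lemma 4.3.** Let $\bar Y$ be the lower right block of $Y$. With probability tending to one, the following hold.

(a) $\bar Y=S+\tau G/\sqrt n+O(n^{-1/3})$ for a standard Gaussian matrix $G$. The initial $H_i$ are bounded. Up to $O(1/g)$, the matrix $\operatorname{diag}(0,P_0Q_0^\top)$ is a best rank-$q$ approximation of a matrix $\operatorname{diag}(0,\bar Y)+O(1/g)$.

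(b) Under (H), with balanced factors,
$$P_0^\top P_0=Q_0^\top Q_0=2\tau I+o(1/\ell),\qquad \bar YQ_0=2\tau P_0+o(1),\qquad \bar Y^\top P_0=2\tau Q_0+o(1).$$

### 4.3 Virtual sequences

Assume (H). The probabilities in question do not depend on $U,V$, so we take them to be independent uniform orthonormal frames. Put
$$a=U^\top P,\qquad b=V^\top Q,\qquad P_\perp=P-Ua,\qquad Q_\perp=Q-Vb,$$
$$\varpi(W)=\|a\|+\|b\|+(\|U^\top H_1\|+\|V^\top H_2\|)/g .$$
The next two lemmas concern a $\sigma$-field $\mathcal F$, constructed in Appendix A.3, for which $Y$ is measurable.

**Lemma 4.4.** There is an $\mathcal F$-measurable affine map $\tilde E$ such that the following holds on an $\mathcal F$-measurable event of probability tending to one. Both $E$ and $\tilde E$ satisfy (2). If $\tilde\Psi$ is the step with $M=-H+\tilde E(H)$, then on $\mathcal R(\Lambda)$,
$$\Psi-\tilde\Psi=O(\Lambda^{C_0}\varpi),\qquad [\Psi-\tilde\Psi]_P=\mu SQ^\sharp+O(\Lambda^{C_0}\varpi/g),$$
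and symmetrically for the $Q$-component.

**Lemma 4.5.** (a) For every $\mathcal F$-measurable unit vector $w$,
$$\mathbb P\big(\|U^\top w\|+\|V^\top w\|>t/\sqrt n\big)\le Ce^{-t^2/C}+Cn^{-2}.$$

(b) There is a $\sigma$-field $\mathcal F'\supset\sigma(\mathcal F,V)$ and a representation $U=U(\omega)$ with these properties.

- The $q\times q$ matrix $\omega$ is independent of $\mathcal F'$. Its densities are uniformly bounded and converge to the standard Gaussian density.
- The map $U(\cdot)$ is $\mathcal F'$-measurable. For $\|\omega\|<\sqrt n/2$ it is holomorphic, with $U^\top U=I$ and $\|U(\omega)-U(0)\|\le C\|\omega\|/\sqrt n$. Lemma 4.4 remains valid for these complex $U$.
- The matrix $\beta_n=b_0/s_0$ converges in law to one with independent $N(0,(1+\alpha)/(1-\alpha)^2)$ entries.
- With $\varrho=2\sqrt\alpha/(1+\alpha)$, uniformly for bounded $\omega$,
$$a_0/s_0=\varrho\beta_n+(1+\alpha)^{-1/2}\omega+o_{\mathbb P}(1).$$

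Define the virtual sequence by $\tilde W_0=W_0$ and $\tilde W_{t+1}=\tilde\Psi(\tilde W_t)$. It is $\mathcal F$-measurable. By Lemma 4.2 with $S=0$, it stays in $\mathcal R(e^{C\ell})$ for $t\le2\ell$, and $e_t=\tilde P_{t+1}-\lambda\tilde P_t$ has norm at most $g^{-1+o(1)}$. Lemma 4.5 and a union bound give, with probability tending to one,
$$\|U(\omega)^\top e_t\|\le g^{-1+o(1)}n^{-1/2},\qquad \|U(\omega)^\top\tilde H_{1,t}\|\le g^{o(1)}n^{-1/2}.\tag{4}$$
These bounds hold for $t\le2\ell$ and bounded $\omega$, as do their analogues for $V$.

### 4.4 The chaotic phase

Fix a sequence of realizations of the $\mathcal F'$-data along which the preceding estimates hold and $\beta_n\to\beta$. Only $\omega$ remains random. Put
$$p_\pm=\varrho\beta+(1+\alpha)^{-1/2}\omega\pm\beta,\qquad Z(\omega)=e^\Delta(p_++\gamma p_-)(p_+-\gamma p_-)^\top e^\Delta .$$
We say that $(a,b)$ is in *normal form* if
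$$a=\Theta^{1/2}B\operatorname{diag}(\xi_1,\dots,\xi_j,J),\qquad b=\Theta^{1/2}B^{-\top}\operatorname{diag}(-\xi_1,\dots,-\xi_j,J^\top),\tag{5}$$
where the spectrum of the block $J$ lies in the open right half-plane. Write $\xi_i=\cot\theta_i$. In the torus $(\mathbb R/\pi\mathbb Z)^j$, let $\mathcal S$ be the set where $\theta_i\in\frac\pi2\mathbb Z$ for some $i$, or $\theta_i=\pm\theta_{i'}$ for some $i\ne i'$.

**Lemma 4.6.** Every subsequence has a further subsequence along which the following holds for almost every real $\omega_0$. Let $j$ be the number of negative eigenvalues of $Z(\omega_0)$. There are a complex ball $\mathcal D$ about $\omega_0$ and times $t_2=O(\ell)$ such that, at time $t_2$ and uniformly on $\mathcal D$ for large $n$:

(i) $\|H_i\|\le e^{O(\ell)}$ and $\|P_\perp\|+\|Q_\perp\|=o(1)$.

(ii) After refactoring, (5) holds with holomorphic data that are real for real $\omega$. The matrices $B^{\pm1}$ are bounded, $J$ ranges over a compact set of admissible blocks, and $\theta$ is bounded away from $\mathcal S$.

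(iii) If $j\ge1$, then $\omega\mapsto(\theta,\omega'')$ is uniformly bi-Lipschitz, where $\omega''$ lists $q^2-j$ entries of $\omega$. In this case ScaledGD stalls for $t_2$ steps when $\omega$ is real.

Now restart the clock at $t_2$. Define the circle map $F$ by
$$\cot F(\theta)=\lambda\cot\theta-\mu\tan\theta,$$
and let it act coordinatewise. Fix a small $\eta>0$, and put $\eta_t=\eta/(t+1)^2$ and $T=\lceil g^c\rceil$. Call a complex point *$t$-safe* if it is within $\eta_t^2$ of a real point whose distance from $\mathcal S$ is at least $\eta_t$.

**Lemma 4.7.** There are numbers $\varepsilon_t$, independent of $\omega\in\mathcal D$, with $\sum_{t<T}\varepsilon_t/\eta_t^3\to0$ and the following property. Let $t<T$, and suppose that $\theta_s$ is $s$-safe and $F(\theta_s)$ is $(s+1)$-safe for all $s\le t$. Then the iterate at time $t+1$ has a holomorphic normal form, and
$$\|\theta_{t+1}-F(\theta_t)\|_\infty\le\varepsilon_t .$$
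If $\omega$ is real and $j\ge1$, its error is at least $1/2$. If $\omega$ is real and $j=0$, then $T_\star=O(\ell)$.

**Lemma 4.8.** Let $j\ge1$, and let $\frac12\mathcal D$ be the concentric ball of half the radius. The real $\omega\in\frac12\mathcal D$ for which ScaledGD does not stall for $g^c$ steps have Lebesgue measure $o(1)$.

**Lemma 4.9.** For every $\Gamma\in(0,1)$ and $\varepsilon>0$, one can choose $q$ and $\Delta$ so that the matrix (1) has a negative eigenvalue with probability greater than $1-\varepsilon$.

### 4.5 Proofs of the theorems

*Proof of Proposition 4.1.* Up to a set of arbitrarily small Gaussian measure, finitely many balls $\frac12\mathcal D$ cover the parameter space. We may take them so small that $Z$ has a constant number of negative eigenvalues on each.

By Lemmas 4.6–4.8, outside conditional probability $o(1)$, the algorithm stalls if $Z(\omega)$ has a negative eigenvalue, and otherwise $T_\star\le\log n$. These outcomes are disjoint because $g^c>\log n$. Skorokhod representation and bounded convergence remove the conditioning on $\mathcal F'$.

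By Lemma 4.5, $p_+$ and $p_-$ are independent Gaussian matrices with entry variances $2(1-\sqrt\alpha)^{-2}$ and $2(1+\sqrt\alpha)^{-2}$. So $Z$ has the law of a positive multiple of (1). ∎

*Proof of Theorem 3.3.* Take $q=1$. Then $p=\mathbb P(|G_1|<\Gamma|G_2|)=\frac2\pi\arctan\Gamma$. ∎

*Proof of Theorem 3.2.* Choose $\alpha\in(1-\varepsilon/2,1)$ with $\Gamma(\alpha)>0$. Take $q,\Delta$ from Lemma 4.9, and let $r\ge2q/\varepsilon$. Then $k=r-q$ satisfies $\alpha k>(1-\varepsilon)r$.

We next choose $\alpha_n=m/m_\star$ so that (H) holds. The increasing sequence $\log\hat s_t$ crosses zero at $t\sim\ell$, where its increments have order $\ell$. Replacing $\alpha$ by $\alpha(1+\ell^{-1/2})$ shifts these terms by $(\frac12+o(1))\sqrt\ell$. Hence one of these two values of $\alpha_n$ gives $\min_t|\log\hat s_t|\ge\sqrt\ell/5$.

Set $\Theta=I+\Delta/\ell$ and $\Sigma=gI_k$, where $g$ solves $m=\alpha_nn(kg^2+\|\Theta\|_F^2)$. Then $g\asymp\sqrt{m/n}$ is large, and the condition number is $g\le\kappa$. Apply Proposition 4.1 and decrease $c$. ∎

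*Proof of Theorem 3.1.* It suffices to argue along a subsequence on which $\tau$ converges and each singular value converges or tends to infinity. Put the divergent singular values in $\Sigma$. The others have limits $\vartheta_i\ge1>\lim\tau$.

By Lemmas 4.3(a) and B.3, after refactoring, the columns of $P_0$ and $Q_0$ are
$$\xi_iu_i+d_iu_i'+o_{\mathbb P}(1),\qquad \xi_iv_i+d_iv_i'+o_{\mathbb P}(1).$$
Here $\xi_i>0$ and $d_i\ge0$ are constants, and the families $\{u_i,u_i'\}$ and $\{v_i,v_i'\}$ are orthonormal. If some $\vartheta_i$ coincide, perturb them and let the perturbation tend slowly to zero. This is legitimate because the gap after the $q$-th singular value of $\bar Y$ is bounded below.

On such columns, (3) acts separately:
$$\xi'=\lambda\xi+\frac{\mu\vartheta\xi}{\xi^2+d^2},\qquad d'=\lambda d .$$
We always have $\xi'\ge\lambda\xi$, and $\xi'\ge\xi$ when $\xi^2+d^2\le\vartheta$. So $\xi$ is bounded below, and hence also above. The limiting map $\xi\mapsto\lambda\xi+\mu\vartheta/\xi$ is a strict contraction in $\log\xi$ on compact sets. Therefore $\xi\to\sqrt\vartheta$.

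The multiplier of $H_1$ in (3) then tends to $\lambda I-\mu UU^\top$, whose norm is less than one. The same holds for $H_2$, and so $H_0,H_1,H_2\to0$. Thus the reduced iteration reaches Frobenius error $1/40$ in a fixed number of steps. By Lemma 4.2, ScaledGD follows it to within $o_{\mathbb P}(1)$ during those steps. ∎

## 5. Discussions

A guarantee of fast convergence for all $m\ge Cnr$ requires a change to Algorithm 1. A smaller fixed step size does not suffice, although it makes $\Gamma$ very small and our $r_0$ very large.

The results are asymptotic and concern square matrices of fixed rank. We have not optimized $c$, and we do not prove that stalled trajectories eventually converge. The lower bound also needs $m/n$ to be large. Since the behavior is not monotone in $m$, it leaves open what happens when $m/(nr)$ stays bounded.

## Appendix A. Proofs of supporting lemmas in Section 4

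### A.1 Proof of Lemma 4.2

Write $X=LDR^\top$ with $D=\operatorname{diag}(K,I)$ and
$$L=\begin{pmatrix}I&0\\H_1K^{-1}&P\end{pmatrix},\qquad R=\begin{pmatrix}I&0\\H_2K^{-\top}&Q\end{pmatrix}.$$
The next iterate is $X^+=\hat LD^{-1}\hat R^\top$, where
$$\hat L=LD+\Xi,\qquad \hat R=RD^\top+\Xi',\qquad \Xi=\mu MR^\sharp,\qquad \Xi'=\mu M^\top L^\sharp .$$
By block elimination, the Schur complement of $X^+_{11}$ is $P^+Q^{+\top}$, with
$$P^+=(\hat L_{22}-\hat L_{21}\hat L_{11}^{-1}\hat L_{12})\big(I-\hat R_{12}^\top(X_{11}^+)^{-1}\hat L_{12}\big),\qquad Q^+=\hat R_{22}-\hat R_{21}\hat R_{11}^{-1}\hat R_{12}.$$
The inverses of $K$, $\hat L_{11}$, $\hat R_{11}$ and $X_{11}^+$ are $O(1/g)$. Hence, up to holomorphic remainders bounded by $1/g$ times a fixed polynomial in $\|(W,\Xi,\Xi')\|$,
$$\begin{gathered}P^+=P+\Xi_{22},\qquad H_1^+=H_1+\Xi_{21}+(P+\Xi_{22})\Xi_{12}'^\top,\\ H_0^+=H_0+\Xi_{11}+\Xi_{11}'^\top+\Xi_{12}\Xi_{12}'^\top,\end{gathered}\tag{6}$$
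and symmetrically for $Q^+$ and $H_2^+$.

Up to a fixed power of $\Lambda$ divided by $g$, we also have
$$L^\sharp=\operatorname{diag}(I,P^\sharp),\qquad R^\sharp=\operatorname{diag}(I,Q^\sharp),\qquad M=\begin{pmatrix}-H_0&-H_2^\top\\-H_1&S-PQ^\top\end{pmatrix}.$$
Substituting in (6) gives (3). A ball of radius $\Lambda^{-2}/6$ about a point of $\mathcal R(\Lambda)$ lies in $\mathcal R(2\Lambda)$, so Cauchy's estimate gives the derivative bound. ∎

### A.2 Proof of Lemma 4.3

Let $\Pi$ project onto $X_\star^\perp$. Rotate $\mathbb R^m$ so that $y$ points along the first axis. Since $y$ is independent of $\mathcal A\Pi$, this gives
$$\mathcal A^*\mathcal A=A_0\langle A_0,\cdot\rangle+\Pi\mathcal B^*\mathcal B\Pi,\qquad A_0=\chi X_\star/f+\Pi G/\sqrt m,\qquad Y=f\chi A_0 .\tag{7}$$
Here $m\chi^2$ is chi-squared with $m$ degrees of freedom, $G$ is standard Gaussian, and $\mathcal B$ has $m-1$ rows of $N(0,1/m)$ entries. All three are independent.

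Since $f/\sqrt m=\tau/\sqrt n$, we get $Y=X_\star+\tau G/\sqrt n+O(n^{-1/3})$ outside probability $O(n^{-10})$. In particular $\|Y-X^s\|\le C$, so the initial $H_i$ are bounded.

Let $Y_k$ be the best rank-$k$ approximation of $Y$. By Wedin's theorem, its singular subspaces are within $O(1/g)$ of the first $k$ coordinates. The bounded matrices $Y-Y_k$ and $X_0-Y_k$ annihilate those subspaces, so their first $k$ rows and columns are $O(1/g)$. Moreover,
$$(Y_k)_{22}=(Y_k)_{21}(Y_k)_{11}^{-1}(Y_k)_{12}=O(1/g).$$
Thus $Y-Y_k=\operatorname{diag}(0,\bar Y)+O(1/g)$, and its best rank-$q$ approximation is $X_0-Y_k=\operatorname{diag}(0,P_0Q_0^\top)+O(1/g)$. This proves (a).

Under (H), $\|S\|\le\tau$ for large $n$. The Sudakov–Fernique inequality gives
$$\mathbb E\|S+\tau G/\sqrt n\|\le\max_{0\le x,x'\le1}\Big\{\|S\|xx'+\tau\sqrt{1-x^2}+\tau\sqrt{1-x'^2}\Big\}+O(n^{-1/2}).$$
The maximum is $2\tau$, because $\sqrt{1-x^2}\le1-x^2/2$. By Gaussian concentration,
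$$\|\bar Y\|\le2\tau+O(n^{-1/3})\quad\text{outside probability }O(n^{-10}).\tag{8}$$
Interlacing and Lemma B.3 give
$$\sigma_q(\bar Y)\ge\tau\sigma_{2q}(G)/\sqrt n-O(n^{-1/3})\ge2\tau-O(n^{-1/3}).$$
Part (b) now follows from (a). ∎

### A.3 Proof of Lemma 4.4

Put $S_1=S/\|S\|_F$. Define an isometry into $\mathbb R^{n\times n}\oplus\mathbb R$ by
$$\iota X=(X-\langle S_1,X\rangle S_1,\ \langle S_1,X\rangle).$$
In (7), realize $\mathcal B$ as $\hat{\mathcal B}\iota$, with $\hat{\mathcal B}$ Gaussian and independent of $(A_0,U,V)$. Set
$$\mathcal F=\sigma\big(A_0,\ U^\top(A_0)_{22}V,\ \hat{\mathcal B}\big).$$
Then $\langle A_0,S\rangle$, $\chi$ and $Y$ are $\mathcal F$-measurable.

The vector $\iota X_\star=(X^s,\|S\|_F)$ is deterministic. Let $\hat\Pi$ project onto its complement, and put $\mathcal K=\hat\Pi(\hat{\mathcal B}^*\hat{\mathcal B}-\mathcal I)\hat\Pi$. Then
$$\mathcal A^*\mathcal A-\mathcal I=A_0\langle A_0,\cdot\rangle-f^{-2}X_\star\langle X_\star,\cdot\rangle+\iota^*\mathcal K\iota .$$
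Writing $\mathcal K_1$ for the matrix component of $\mathcal K$, define
$$\tilde E(H)=A_0\langle A_0,S-H\rangle-f^{-2}X^s\big(\|S\|_F^2-\langle X^s,H\rangle\big)+\mathcal K_1(-H,\|S\|_F).$$
This map is $\mathcal F$-measurable. The identities
$$\iota(S-H)=(-H,\|S\|_F)+\langle S_1,H\rangle(S_1,-1),\qquad \iota^*(X,t)=X+(t-\langle S_1,X\rangle)S_1$$
yield
$$E(H)=\tilde E(H)+\varsigma(H)\,S+\langle S,H\rangle E_1,\tag{9}$$
with a scalar $\varsigma(H)$ and a matrix $E_1$.

With probability tending to one, $\|A_0-X^s/f\|\le C/g$. Also, by Lemma B.1 applied to block diagonal matrices, $\mathcal K$ has norm $O(1/g)$ on inputs of bounded rank. These events are $\mathcal F$-measurable. On them,
$$\|\tilde E(H)\|+|\varsigma(H)|\le C(1+\|H\|)/g,\qquad \|E_1\|\le C/g .$$
The terms $\varsigma$ and $E_1$ are polynomial in $U$. So (9) and these bounds extend to bounded complex $U$.

On $\mathcal R(\Lambda)$, the quantities $SR$, $S^\top L$ and $\langle S,H\rangle$ are $O(\Lambda\varpi)$. By (9), the values of $\Xi$ for $\Psi$ and $\tilde\Psi$ therefore differ by
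$$\mu\operatorname{diag}(0,SQ^\sharp)+O(\Lambda^{C_0}\varpi/g),$$
and similarly for $\Xi'$. The remainders in (6) have derivatives $O(\Lambda^{C_0}/g)$ in $(\Xi,\Xi')$, by Cauchy's estimate. Both claims follow after enlarging $C_0$. ∎

### A.4 Proof of Lemma 4.5

Given $(U,V)$, the density of $A_0$ depends only on $\|A_0\|_F$ and $\langle A_0,X_\star\rangle$. Hence, given $(\mathcal F,V)$, the law of $U$ is invariant under orthogonal maps fixing the columns of $\bar YV$. With $h=U^\top\bar YV$, this means
$$U=\bar YV\mathsf c+\zeta\mathsf d,\qquad \mathsf c=(V^\top\bar Y^\top\bar YV)^{-1}h^\top,\qquad \mathsf d=(I-h\mathsf c)^{1/2},\tag{10}$$
where $\zeta$ is a conditionally uniform frame orthogonal to $\bar YV$. The symmetric statement holds for $V$ given $(\mathcal F,U)$. By (7), outside probability $O(n^{-10})$,
$$\mathsf c=\frac\alpha{1+\alpha}I+o(1),\qquad \mathsf d=(1+\alpha)^{-1/2}I+o(1).$$
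With (8), this gives $\|\bar Y\|\|\mathsf c\|\le\varrho+o(1)<1$.

Start from $V_0=V$ and $V_1=U$, and resample the two frames alternately, given $\mathcal F$. This produces a Markov chain $V_0,V_1,V_2,\dots$ whose consecutive pairs have the law of the original pair. Reading it backward gives
$$V_i=Y_iV_{i+1}\mathsf c_i+\zeta_i\mathsf d_i .$$
Here $Y_i$ alternates between $\bar Y^\top$ and $\bar Y$, and $\zeta_i$ is conditionally uniform given $\mathcal F$ and all later frames. Put $w_0=w$ and $w_{i+1}=Y_i^\top w_i$. Then
$$w^\top V=\sum_{i<I}w_i^\top\zeta_i\,\mathsf d_i\mathsf c_{i-1}\cdots\mathsf c_0+w_I^\top V_I\,\mathsf c_{I-1}\cdots\mathsf c_0 .\tag{11}$$
Take $I=\lceil C\log n\rceil$. Outside probability $O(n^{-2})$, the last term is at most $1/n$, and the sum is dominated by a geometrically weighted sum of sub-Gaussian variables of scale $n^{-1/2}$. This proves (a) for $V$, and by symmetry for $U$.

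Apply (11) to the columns of $Q_0/\epsilon_0$. By Lemma 4.3(b), for fixed $i$ the resulting vectors $w_i/(2\tau)^i$ are asymptotically orthonormal. By (a) they are asymptotically orthogonal to $Y_iV_{i+1}$. Successive conditioning shows that the terms of (11), multiplied by $\sqrt n$, converge jointly to independent Gaussian matrices with entry variances $\varrho^{2i}/(1+\alpha)$. The tail of the sum is uniformly small. The variances add up to $(1+\alpha)/(1-\alpha)^2$, which gives the law of $\beta$.

Finally, project $P_0$ orthogonally to $\bar YV$, and let $z$ be the orthonormal polar factor of the result. Set $\omega=\sqrt n\,\zeta^\top z$, so that
$$\zeta=z\omega^\top/\sqrt n+\zeta'(I-\omega\omega^\top/n)^{1/2}.$$
The frame $\zeta'$ is conditionally uniform and independent of $\omega$. Take $\mathcal F'=\sigma(\mathcal F,V,\zeta')$. The matrix $\omega$ is a rescaled corner of a Haar matrix, with density proportional to $\det(I-\omega\omega^\top/n)^{(n-O(1))/2}$. Substitution in (10), together with (a) and Lemma 4.3(b), gives the remaining claims. ∎

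### A.5 Proof of Lemma 4.6

Let $t_1$ be the first $t$ with $\hat s_t>\epsilon_t$. Since
$$\log\hat s_t=-\tfrac12\log n+t^2\log(1/\lambda)+O(t+1),$$
we have $t_1\sim\ell$.

We argue by induction that $W_t\in\mathcal R(e^{C\ell})$; Step 4 closes this induction. While it holds and $t=O(\ell)$, Lemmas 4.2 and 4.3 give
$$P_{\perp,t}=\lambda^tP_{\perp,0}+O(g^{-1+o(1)}),\qquad P_t^\top P_t=a_t^\top a_t+\epsilon_t^2(I+o(1/\ell)),\tag{12}$$
$$a_{t+1}=\lambda a_t+\mu\Theta b_t(Q_t^\top Q_t)^{-1}+\mathrm{err}_t,\qquad \|\mathrm{err}_t\|\le g^{-1+o(1)},\tag{13}$$
and the symmetric relations.

**Step 1: the error is small relative to the overlaps.** Let $t<t_1$, and suppose that $\|a_i\|+\|b_i\|\le Cs_i$ for $i\le t$. We claim that
$$\|\mathrm{err}_t\|\le g^{-1/3}s_t .\tag{14}$$
If $\hat s_t\ge g^{-1/2}$, this follows from (13). So assume $\hat s_t<g^{-1/2}$.

With $S=0$, the map (3) is triangular in the groups $(P,Q)$, $(H_1,H_2)$ and $H_0$. Within distance $g^{-1/4}$ of $\tilde W_i$, the diagonal blocks of its derivative are bounded and the other blocks are $e^{O(\ell)}$. Give the three groups the weights $1$, $e^{-C\ell}$ and $e^{-2C\ell}$, with $C$ large. In the weighted norm, $\tilde\Psi$ is $O(1)$-Lipschitz on this ball.

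Let $D_i$ be the weighted distance between $W_i$ and $\tilde W_i$. By (4),
$$\varpi(W_i)\le Cs_i+g^{-1+o(1)}(n^{-1/2}+D_i).$$
Lemma 4.4 gives $D_{i+1}\le CD_i+e^{O(\ell)}\varpi(W_i)$. Since $D_0=0$ and $t=O(\ell)$, induction yields $D_i+\varpi(W_i)\le e^{O(\ell)}\hat s_t$ for $i\le t$. In particular the iterates stay in the stated balls. By Lemma 4.4 and the derivative bound in Lemma 4.2,
$$\mathrm{err}_t=U^\top e_t+O\big(g^{-1+o(1)}(D_t+\varpi(W_t))\big).$$
Now (4) proves (14).

**Step 2: linear growth.** For $t<t_1$ we have $\hat s_t\le\epsilon_{t_1-1}$, which is exponentially small in $\ell$. Hence (12)–(14) give
$$\frac{a_{t+1}\pm b_{t+1}}{s_{t+1}}=\frac{I\pm x_t\Theta}{1+x_t}\cdot\frac{a_t\pm b_t}{s_t}+o(1/\ell).$$
The multipliers have norm at most $1+C/\ell$. This maintains the bound assumed in Step 1, and the accumulated error is $o(1)$.

The product of the $+$ multipliers tends to $e^\Delta$. Along a subsequence, the product of the $-$ multipliers tends to $\gamma e^\Delta$ or $-\gamma e^\Delta$. Thus, uniformly for bounded complex $\omega$,
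$$(a_{t_1},b_{t_1})/s_{t_1}\to(a_*,b_*),$$
where $a_*,b_*$ are the matrices $\frac12e^\Delta(p_+\pm\gamma p_-)$ in some order.

**Step 3: saturation.** Write $s=s_{t_1}$ and $\epsilon=\epsilon_{t_1}$. Then $\epsilon\to0$ and $\epsilon^2<s\le1$. Pass to a subsequence along which $s$ converges and $s^2/(s^2+\epsilon^2)\to\psi$. Work on a small ball about a real $\omega_0$ at which $a_*$ and $b_*$ are invertible.

If $\lim s>0$, set $t_2=t_1$ and $Z_*=a_*b_*^\top$.

Otherwise put
$$\phi(b)=b\,(\psi b^\top b+(1-\psi)I)^{-1},\qquad d=\frac s{s^2+\epsilon^2}\in\Big[\frac12,\frac1{2\epsilon}\Big],\qquad Z_*=\phi(b_*)\phi(a_*)^\top .$$
By (12) and (13), $(a_{t_1+1},b_{t_1+1})/d\to\mu(\phi(b_*),\phi(a_*))$. Fix a large constant $D$. As long as $d\lambda^i\ge D$, summing a geometric series in (13) gives
$$\frac{(a_{t_1+1+i},\,b_{t_1+1+i})}{d\lambda^i}=\mu\big(\phi(b_*),\phi(a_*)\big)+O(D^{-2})+o(1).$$
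Let $t_2=t_1+1+i$ for the last such $i$, or for $i=0$ if there is none.

In both cases $t_2=O(\ell)$, and at time $t_2$ the matrices $a^{\pm1},b^{\pm1}$ are bounded. Moreover,
$$ab^\top=c_n\big(Z_*+O(D^{-2})+o(1)\big),\qquad c_n\asymp1 .$$

If $q>1$, then (H) forces $\psi\in\{0,1\}$. So $Z_*$ equals $Z$ up to transposition, inversion and a positive factor. If $q=1$, then $Z_*$ has the sign of $Z$. In either case $Z_*(\omega_0)$ has $j$ negative eigenvalues.

**Step 4: the remaining claims.** Steps 2 and 3 bound $P,Q$ and their inverse Gram matrices by $e^{O(\ell)}$. They also show that $\|P_{t+1}\|\|P_t^\sharp\|$ is bounded, except at $t=t_1-1$ and $t=t_1$, where it is $e^{O(\ell)}$. The same holds for $Q$. By (3), $\|H_i\|\le e^{O(\ell)}$. The implied constants do not depend on the constant in the induction hypothesis. This closes the induction and proves (i).

For almost every $\omega_0$, the matrix $Z_*$ has simple eigenvalues, and the map from $\omega$ to the coefficients of its characteristic polynomial is a submersion. These conditions are Zariski open, so one example suffices.

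- For $q=1$, $Z_*$ is nonconstant, since it tends to $0$ or $\infty$ as $\omega\to\infty$.
- For $q>1$, the quadratic part of $Z$ is a positive multiple of $e^\Delta\omega\omega^\top e^\Delta$, because $\gamma<1$. A large multiple of a generic diagonal $\omega$ is therefore an example.

Take the ball small and $D$ large. By Cauchy's estimate, both properties pass uniformly to $\Theta^{-1/2}ab^\top\Theta^{-1/2}$, and so does the number of negative eigenvalues. Block-diagonalize this matrix as $B\operatorname{diag}(-\xi^2,J^2)B^{-1}$, with $J$ the principal square root, and refactor $PQ^\top$. This proves (ii). The inverse function theorem gives the bi-Lipschitz claim.

Finally,
$$U^\top(X_t-X_\star)_{22}V=a_tb_t^\top-\Theta+o(1).\tag{15}$$
Let $\omega$ be real and $j\ge1$. At each $t\le t_2$, the matrix $\Theta^{-1/2}a_tb_t^\top\Theta^{-1/2}$ either is $o(1)$ or has a negative eigenvalue. So (15) has norm at least $1-o(1)$. ∎

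### A.6 Proof of Lemma 4.7

The map $z\mapsto\lambda z+\mu/z$ preserves the right half-plane and fixes $1$, with derivative $1-2\mu$. By the Schwarz lemma, the orbits of $J\mapsto\lambda J+\mu J^{-1}$ converge to $I$, uniformly over our compact set of initial blocks. This matrix map is a contraction near $I$. So errors that are uniformly $o(1)$ change its orbits by only $o(1)$.

Put $\delta_t=\|P_{\perp,t}\|+\|Q_{\perp,t}\|+g^{-1/2}$, and write $O_t$ for $O(\eta_t^{-C_1}\delta_t)$. We prove by induction that $W_t\in\mathcal R(g^{1/(3C_0)})$, that $B_t=B_0+o(1)$, and that $J_t$ is within $o(1)$ of its exact orbit. Under this hypothesis the error in Lemma 4.2 is at most $g^{-1/2}$.

At a $t$-safe point,
$$|\xi_i|^{\pm1}\le C/\eta_t,\qquad |\xi_i^2-\xi_{i'}^2|\ge\eta_t^2/C\quad(i\ne i'),\qquad |1+\xi_i^2|\ge\tfrac12,$$
and $\xi_i^2$ has argument $O(\eta_t)$. By (3), up to $O_t$, the next pair $(a,b)$ has the form (5) with the same $B$ and with
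$$\xi_i'=\lambda\xi_i-\mu/\xi_i,\qquad J'=\lambda J+\mu J^{-1}.$$

Since $F(\theta_t)$ is safe, the numbers $-\xi_i'^2$ are separated by $\eta_t^2/C$ from zero, from one another, and from the spectrum of $J'^2$. Riesz projections therefore block-diagonalize the perturbed product by a holomorphic similarity $I+O_t$. Taking the nearby square roots and refactoring by $I+O_t$ restores (5). These operations preserve reality. We obtain
$$B_{t+1}=B_t(I+O_t),\qquad J_{t+1}=J'+O_t,\qquad \theta_{t+1}=F(\theta_t)+O_t,$$
$$\delta_{t+1}\le(1-\mu/2)\delta_t+Cg^{-1/2}.$$
Hence $\delta_t\le(1-\mu/2)^t\delta_0+Cg^{-1/2}$, where $\delta_0=o(1)$ uniformly on $\mathcal D$. For $c$ small enough,
$$\sum_{t<T}\eta_t^{-C_1-3}\delta_t\to0 .$$
This supplies the $\varepsilon_t$ and maintains the bounds on $B_t$ and $J_t$.

It remains to bound the $H_i$. Consider $B_t^{-1}\Theta^{-1/2}U^\top H_1$. By (3), up to an error $O_t\cdot(1+\|H_1\|)$, its row $i\le j$ is multiplied by
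$$\lambda-\mu\frac{\xi_i'}{\xi_i}=\lambda^2+\frac{\mu^2}{\xi_i^2}=\frac{1+\xi_i'^2}{1+\xi_i^2}.$$
These factors telescope. Its other rows are multiplied by $\lambda^2I-\mu^2J_t^{-2}$, which is a strict contraction after boundedly many steps. The part $(I-UU^\top)H_1$ is multiplied by $\lambda$.

Divide row $i\le j$ by $1+\xi_i^2$, and let $h_t$ be one plus the sum of the norms of all these parts. Apart from boundedly many steps with bounded factors, $h_{t+1}\le(1+O_t)h_t$. The same argument applies to $H_2$. Therefore
$$\|H_1\|+\|H_2\|\le g^{o(1)}\eta_t^{-2},\qquad \|H_0\|\le g^{o(1)}\eta_t^{-6}.$$
For small $c$ this closes the induction.

If $j\ge1$ and $\omega$ is real, (15) bounds the error from below. If $j=0$, all the multipliers eventually contract and $J_t$ approaches $I$. Since the $H_i$ start at size $e^{O(\ell)}$, the Frobenius error is at most $1/20$ after $O(\ell)$ steps. ∎

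### A.7 Proof of Lemma 4.8

On the circle, $F$ is an analytic covering of degree two. With $\xi=\cot\theta$,
$$F'(\theta)=\frac{\lambda\xi^2+\mu}{\lambda^2\xi^2+\mu^2}\ \ge\ \nu:=\frac1{\max(\lambda,\mu)}>1 .$$
The two preimages of a point satisfy $\xi_+\xi_-=-\mu/\lambda$, and substitution gives
$$\sum_{F(\theta)=\zeta}\frac1{F'(\theta)}=1 .\tag{16}$$
Thus $F$ preserves Lebesgue measure.

By Lemma 4.6(iii) and Fubini's theorem, we may fix $\omega''$ and use $\theta_0$ as the parameter, which we again call $\omega$. Let $\Omega_0$ be the resulting real parameter set, and define
$$\Omega_{t+1}=\{\omega\in\Omega_t:\ \operatorname{dist}(F(\theta_t(\omega)),\mathcal S)\ge\eta_{t+1}\}.$$

**Local inverses.** Put $r_t=\eta_t^3$. We claim that for $\omega\in\Omega_t$, the map $\theta_t$ has a holomorphic inverse branch $\varphi_t$ through $\omega$, defined on the polydisc of radius $r_t$ about $\theta_t(\omega)$. We also claim that the trajectories parametrized by this branch are safe up to time $t$.

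For $t=0$ and small $\eta$, take the identity. Suppose the claim holds at time $t$, and let $\omega\in\Omega_{t+1}$. The map $F$ sends the polydisc to within $Cr_t\le\eta_{t+1}^2/2$ of $F(\theta_t(\omega))$. So Lemma 4.7 applies on the whole polydisc and gives
$$\theta_{t+1}\circ\varphi_t=F+e,\qquad \|e\|_\infty\le\varepsilon_t=o(r_t).$$
In particular the new values are $(t+1)$-safe.

On the polydisc of radius $r_t/\sqrt\nu$, Cauchy's estimate gives $De=O(\varepsilon_t/r_t)$. There $D(F+e)$ is within $O(r_t)+o(1)$ of a constant diagonal matrix with entries at least $\nu$. By the Lipschitz inverse function theorem, $F+e$ is injective on this smaller polydisc, and its image contains the polydisc of radius $r_t\ge r_{t+1}$ about $\theta_{t+1}(\omega)$. Setting $\varphi_{t+1}=\varphi_t\circ(F+e)^{-1}$ proves the claim.

The chain rule and $\sum\varepsilon_t/r_t\to0$ now give, uniformly for $t\le T$ and $\omega\in\Omega_t$,
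$$\det D\theta_t(\omega)=(1+o(1))\prod_{s<t}\det DF(\theta_s(\omega)).\tag{17}$$

**A density bound.** Fix $\zeta$ in the torus, and let $\omega\in\Omega_t$ satisfy $\theta_t(\omega)=\zeta$. Put $\zeta_t=\zeta$. For $s<t$, let $\zeta_s$ be the preimage of $\zeta_{s+1}$ under $F$ nearest to $\theta_s(\omega)$. Since $F$ expands,
$$\|\zeta_s-\theta_s(\omega)\|_\infty\le\sum_{s\le i<t}\nu^{s-i-1}\varepsilon_i=o(r_s).$$
These distances sum to $o(1)$. As $\log F'$ is Lipschitz, we may replace $\theta_s(\omega)$ by $\zeta_s$ in (17).

Different parameters give different backward orbits. Indeed, suppose that $\omega'$ gives the same orbit as $\omega$. Then $\theta_s(\omega')$ is within $o(r_s)$ of $\theta_s(\omega)$ for every $s$. By the injectivity just proved and induction on $s$, we have $\omega'=\varphi_s(\theta_s(\omega'))$, where $\varphi_s$ are the branches through $\omega$. At $s=t$ this says $\omega'=\omega$.

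Summing over backward orbits and using (16), we obtain
$$\sum_{\omega\in\Omega_t:\ \theta_t(\omega)=\zeta}|\det D\theta_t(\omega)|^{-1}\le1+o(1).$$
By the area formula, the image of Lebesgue measure on $\Omega_t$ under $\theta_t$ has density at most $2$. By (16), the same holds for $F\circ\theta_t$.

The $\eta_{t+1}$-neighborhood of $\mathcal S$ has measure $O(\eta_{t+1})$. Hence
$$|\Omega_0\setminus\Omega_T|\le C\sum_t\eta_t\le C\eta$$
for large $n$, with $C$ independent of $\eta$. On $\Omega_T$ the algorithm stalls, by Lemmas 4.6 and 4.7. Let $\eta\to0$. ∎

### A.8 Proof of Lemma 4.9

After normalization, $a=G_1+\Gamma G_2$ and $b=G_1-\Gamma G_2$ are standard Gaussian matrices with entrywise correlation $\varrho_1\in(0,1)$. Let $a_{[i]},b_{[i]}$ consist of their first $i$ rows. Let $M_i=\det(a_{[i]}b_{[i]}^\top)$, which is nonzero almost surely. Writing the next rows as vectors $a_{i+1},b_{i+1}$, we have
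$$M_{i+1}/M_i=a_{i+1}^\top\mathcal P_ib_{i+1},\qquad \mathcal P_i=I-b_{[i]}^\top(a_{[i]}b_{[i]}^\top)^{-1}a_{[i]} .$$
Given the first $i$ rows, this ratio has mean $\varrho_1(q-i)$ and variance at least $(1-\varrho_1^2)\|\mathcal P_i\|^2$.

We show that $\|\mathcal P_i\|\to\infty$ in probability as $q\to\infty$ with $q-i\ge1$ fixed. Take a unit vector $x\in\ker a_{[i]}$, chosen from $a_{[i]}$ alone. The map $\mathcal P_i$ fixes $x$ and annihilates the row space of $b_{[i]}$. In an orthonormal basis starting with $x$, write $b_{[i]}=(w,b')$. Then
$$\|\mathcal P_i\|^2\ge\operatorname{dist}(x,\operatorname{row}b_{[i]})^{-2}=1+w^\top(b'b'^\top)^{-1}w .$$
The vector $w$ is $N(0,(1-\varrho_1^2)I)$ and is independent of $b'$. Moreover,
$$\operatorname{tr}(b'b'^\top)^{-1}\ge\operatorname{tr}(b_{[i]}b_{[i]}^\top)^{-1}\to\infty,$$
because $1/x$ is not integrable for the square Marchenko–Pastur law. This proves the divergence.

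By hypercontractivity, there is an absolute $c_0>0$ such that a centered Gaussian polynomial of degree two is at most $-c_0$ times its standard deviation with probability at least $c_0$. Fix $I\ge1$. Outside probability $o(1)$, each of the last $I$ ratios is thus negative with conditional probability at least $c_0$. Therefore
$$\limsup_{q\to\infty}\mathbb P(M_1,\dots,M_q>0)\le(1-c_0)^I .$$
As $I$ is arbitrary, we can fix $q$ so that some $M_i$ is negative with probability greater than $1-\varepsilon/2$.

Take $\Delta_i=(q-i)D$, and expand $\det(xI+e^\Delta ab^\top e^\Delta)$ in principal minors. At $x=e^{2\Delta_i-D}$, the term containing $M_i$ dominates as $D\to\infty$. If $M_i<0$, the determinant is negative there, while it is positive for large $x$. So the matrix has a negative eigenvalue. A sufficiently large fixed $D$ proves the lemma. ∎

## Appendix B. Auxiliary lemmas

**Lemma B.1** ([6, Theorem 2.3 and Lemma 3.3]). Fix $r'$ and let $m\ge Cn$. With probability $1-e^{-\Omega(n)}$, a Gaussian operator has rank-$r'$ restricted isometry constant at most $C\sqrt{n/m}$. It also satisfies $\|(\mathcal A^*\mathcal A-\mathcal I)H\|\le C\sqrt{n/m}\,\|H\|$ for all $H$ of rank at most $r'$. The latter bound extends to complex $H$ by taking real and imaginary parts.

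**Lemma B.2** ([2, Lemmas 14 and 24]). Suppose that the rank-$2r$ restricted isometry constant is at most $0.02$, that $0<\mu\le2/3$, and that $\|X_T-X_\star\|_F\le\sigma_r/20$. Then $\|X_t-X_\star\|_F\le0.15(1-0.6\mu)^{t-T}\sigma_r$ for all $t\ge T$.

**Lemma B.3** ([14, 20]). Let $G$ be an $n\times n$ standard Gaussian matrix. For fixed $i$, $\sigma_i(G)/\sqrt n=2+O_{\mathbb P}(n^{-2/3})$.

Let $S=\sum_{i\le q}\vartheta_iu_iv_i^\top$ have distinct fixed singular values $\vartheta_i>\tau$. The top $q$ singular values of $S+\tau G/\sqrt n$ tend to $\vartheta_i+\tau^2/\vartheta_i$, and the next one tends to $2\tau$. The singular pairs $(\hat u_i,\hat v_i)$ can be signed so that $\langle\hat u_i,u_{i'}\rangle$ and $\langle\hat v_i,v_{i'}\rangle$ both tend to $\delta_{ii'}\sqrt{1-\tau^2/\vartheta_i^2}$. (The two signs agree because $\hat u_i^\top S\hat v_i\ge\vartheta_i+\tau^2/\vartheta_i-2\tau-o(1)>0$.)
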